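# The liquidity premium of callable convertible bonds and of Dynkin games with crossing payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a bond can be called or converted only at the event times of a renewal process of rate $\lambda$, and that a proportion $m$ is converted if both parties act together. We ask which party gains from the constraint, and by how much. We consider Dynkin games whose payoffs are Itô processes with bounded, discounted coefficients, which are ordered initially but may cross. The renewal process is independent of the payoffs and its spacings have finite variance. Under a regularity condition at the first crossing, the constraint changes the value by $\Pi\lambda^{-1/2}+o(\lambda^{-1/2})$, where $\Pi$ is the value of an explicit claim paid at the crossing. The claim has the sign of the priority minus the delta of the unconstrained contract, unless the delta is $0$ or $1$, when it vanishes. Its size is determined by the centred law of the stationary overshoot of a random walk. We verify the regularity condition for the perpetual Black–Scholes bond, and for finite-horizon games with smooth, transversally crossing payoffs driven by a smooth uniformly elliptic diffusion in any dimension.

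## 1. Introduction

A callable convertible bond pays coupons until the bondholder exchanges it for stock or the firm redeems it at a surrender price $K$. It is a zero-sum Dynkin game; see Sîrbu and Shreve [21]. The bondholder (the SUP player) receives $L$ if she stops first, $U$ if the firm (the INF player) stops first, and $M$ after a tie. The usual order condition $L\le M\le U$ fails, because $L$ and $U$ cross when the stock price reaches $K$.

Following Dupuis and Wang [6] and Liang and Sun [18], Hobson, Liang and Wang [10] restrict both players to the event times of a Poisson process of rate $\lambda$. They introduce the hybrid priority $M=mL+(1-m)U$, solve the perpetual Black–Scholes problem, and prove convergence to the unconstrained price as $\lambda\to\infty$. Their solution has a curious feature. The critical surrender price, which decides who acts early, has a limit which depends on $m$. Yet nothing happens at that limit in the unconstrained problem, where the price below $K$ does not depend on $m$ at all.

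A liquidity constraint can only hurt a single decision maker. In a game it handicaps both sides, so it is natural to ask who gains from it. The answer explains the limit just mentioned, and it requires neither Poisson times nor a Markovian model.

Let $v^\lambda$ and $v$ be the constrained and unconstrained values, and let $\gamma$ be the first crossing time. Just before $\gamma$ the unconstrained value process is a convex combination of $L$ and $U$. We call the limiting weight $\Delta_\gamma$ of $L$ the delta. For the bond it is the usual hedge ratio at the surrender price. Theorem 2.3 treats Itô payoffs with bounded, discounted coefficients, and any independent renewal process with spacings of finite variance. It assumes that the delta exists and that the diffusion coefficient $b$ of $L-U$ is continuous and non-zero at $\gamma$. If the unconstrained game has a unique optimal termination time, the theorem reads
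$$
\lim_{\lambda\to\infty}\sqrt\lambda\,(v^\lambda-v)=\mathbb E\big[\,|b_\gamma|\,\Phi(m,\Delta_\gamma);\ \text{the unconstrained game ends at the crossing}\big].
$$
Without uniqueness the limit still exists, and is the value of a game for the same claim. The function $\Phi$ is explicit. For Poisson times,
$$
\sqrt2\,\Phi(m,\delta)=\begin{cases}\delta\log\dfrac m\delta,&\delta\le m,\\[2mm](1-\delta)\log\dfrac{1-\delta}{1-m},&\delta\ge m.\end{cases}\tag{1.1}
$$
So, for deltas strictly between $0$ and $1$, illiquidity favours the bondholder where her priority exceeds her delta, and favours the firm where it falls short. Setting the priority equal to the delta removes the first-order premium for all such renewal processes at once.

Earlier work on constrained games concerns existence, explicit solutions and convergence [10, 11, 18]. Lange and Ralph [16] characterise the high-intensity limit for one player. Upper bounds on approximation errors for games are given by Kifer [14] and Lee and Park [17], among others. For one player and a one-dimensional diffusion with smooth fit, Dupuis and Wang [7] show that equally spaced dates cost only order $1/\lambda$.

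The closest result is that of Howison, Reisinger and Witte [12] on penalised American options, which correspond to one player with Poisson times. They prove bounds of order $\lambda^{-1/2}$ for payoffs with a concave kink, and find the leading term for a Black–Scholes butterfly by formal matched asymptotics. In addition, the perpetual Black–Scholes case of (1.1) can be obtained by expanding the formulae in [10]. We know of no earlier theorem which identifies the leading term for games with crossing payoffs. Ours includes finite maturities, several factors and equally spaced dates.

Overshoots are familiar from the continuity correction for barrier options; see Broadie, Glasserman and Kou [2], Gobet and Menozzi [9] and, for Erlang sampling, Janssen and van Leeuwaarden [13]. There the barrier is given, and the correction is proportional to the mean overshoot. Here one of the players moves the barrier to a quantile of the overshoot. The mean cancels and only the dispersion remains. The choice of quantile is a driftless version of the generalised parking problem of Woodroofe, Lerche and Keener [22]. We borrow the use of ladder heights from that literature; see also Christensen and Irle [3].

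Section 2 specifies the game and states the main result. Section 3 treats an auxiliary stopping problem for a random walk, which is used in Section 4 to prove the theorem. Section 5 applies it to diffusions and to the bond, and Section 6 studies the dependence on the priority and on the renewal process. Three technical lemmas are proved in the appendix.

## 2. Dynkin games with crossing payoffs

### 2.1. Specification of the game

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\mathbb F$, and let $\eta\in(0,\infty]$ be a deterministic horizon. Constants $C$ may change from line to line and never depend on $\lambda$.

**Standing Assumption 2.1.**

1. $L$ and $U$ are $\mathbb F$-Itô processes, constant after $\eta$, whose drift and diffusion coefficients are bounded by $Ce^{-rt}$ for some $r>0$. The difference $Z=L-U$ satisfies $Z_0<0$.
2. $M=U+mZ$, where $m$ is $\mathbb F$-adapted, $[0,1]$-valued and continuous on $[0,\eta)$. The terminal payoff $\zeta$ is $\mathcal F_\eta$-measurable and lies between $L_\eta$ and $U_\eta$.
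3. The event times are $T_n=(\xi_1+\dots+\xi_n)/\lambda$. The $\xi_i$ are independent copies of a variable $\xi>0$ with $\mathbb E\xi=1$ and $\mathbb E\xi^2<\infty$, and are independent of $W$.

The payoff is
$$
R(\tau,\sigma)=L_\tau 1_{\{\tau<\sigma\wedge\eta\}}+U_\sigma 1_{\{\sigma<\tau\wedge\eta\}}+M_\tau 1_{\{\tau=\sigma<\eta\}}+\zeta 1_{\{\tau\wedge\sigma\ge\eta\}},
$$
and $J=\mathbb E R$. Let $\mathbb G$ be the augmented filtration generated by $W$ and the renewal counting process. Let $\mathcal R(\lambda)$ be the set of $\mathbb G$-stopping times with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$. With both players choosing from $\mathcal R(\lambda)$, put $\overline v^\lambda=\inf_\sigma\sup_\tau J$ and $\underline v^\lambda=\sup_\tau\inf_\sigma J$. A statement about $v^\lambda$ is asserted for both of them.

We describe the unconstrained game by the doubly reflected equation with barriers $L\wedge U$ and $U$. Since the semimartingale $U$ lies between the barriers, there is a unique continuous process $Y$ such that
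$$
Y=Y_0+\text{martingale}-A+A',\qquad L\wedge U\le Y\le U,\qquad Y_\eta=\zeta\wedge U_\eta .\tag{2.1}
$$
Here all terms are square integrable, and $A,A'$ are continuous, nondecreasing and null at zero. The measure $dA$ is carried by $\{Y=L\wedge U\}$ and $dA'$ by $\{Y=U\}$. See [4], and [20] for barriers which may touch. The case $\eta=\infty$ follows by a deterministic time change.

Let $\gamma=\inf\{t:Z_t\ge0\}\wedge\eta$, and define two sets of $\mathbb F$-stopping times:
$$
\begin{aligned}
\mathcal T&=\{\tau\le\gamma:\ A_\tau=0,\text{ and } Y_\tau=L_\tau\text{ on }\{\tau<\gamma\}\},\\
\mathcal S&=\{\sigma\le\gamma:\ A'_\sigma=0,\text{ and } Y_\sigma=U_\sigma\text{ on }\{\sigma<\gamma\}\}.
\end{aligned}
$$
Their smallest elements $\tau^*,\sigma^*$ are the first times at which $Y=L$ and $Y=U$ respectively, capped at $\eta$. Their largest elements are $\tau^\circ=\inf\{t:A_t>0\}\wedge\gamma$ and $\sigma^\circ=\inf\{t:A'_t>0\}\wedge\gamma$.

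For $\sigma\in\mathcal S$ and any stopping time $\tau$ we have $R(\tau,\sigma)\le Y_{\tau\wedge\sigma}$, so $J(\tau,\sigma)\le Y_0$. The reverse holds for $\tau\in\mathcal T$ and any $\sigma$. Hence every pair in $\mathcal T\times\mathcal S$ is a saddle point of the unconstrained game. Its value $v=Y_0$ does not depend on $m$.

On $\{Z<0\}$ define $\Delta\in[0,1]$ by
$$
Y_t=\Delta_tL_t+(1-\Delta_t)U_t=U_t+\Delta_tZ_t ,
$$
and write $b$ for the $\mathbb R^d$-valued diffusion coefficient of $Z$.

**Definition 2.2.** The crossing is *regular* if, almost surely on $\{\gamma<\eta\}$, the process $b$ is continuous at $\gamma$, $b_\gamma\ne0$, and the limit $\Delta_\gamma=\lim_{t\to\gamma,\,Z_t<0}\Delta_t$ exists. Times on both sides of $\gamma$ are included in this limit.

### 2.2. The liquidity premium

Let $S_n=W^1_{\xi_1+\dots+\xi_n}$. This random walk has a symmetric, continuous step law with unit variance and finite fourth moment. Its first ascending ladder height $H$ therefore has a finite third moment [5]. Let $\chi_y$ be its overshoot over the level $y>0$. By Lorden's inequality [19] and the renewal theorem,
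$$
\sup_y\mathbb E\chi_y^2<\infty,\qquad \chi_y\to\chi\ \text{ in law as }y\to\infty,\tag{2.2}
$$
where $\chi$ has density $\mathbb P(H>x)/\mathbb EH$ on $(0,\infty)$. This density is positive, so $\mathbb P(\chi>Q(u))=u$ defines a strictly decreasing function $Q:[0,1]\to[0,\infty]$. Put
$$
I(u)=\int_0^u\big(Q(s)-\mathbb E\chi\big)\,ds .
$$
Then $I$ is continuous and strictly concave, $I(0)=I(1)=0$, and $I$ depends only on the law of $\chi-\mathbb E\chi$. Define a continuous function on $[0,1]^2$ by
$$
\Phi(m,\delta)=\begin{cases}m\,I(\delta/m),&\delta<m,\\ 0,&\delta=m,\\ -(1-m)\,I\Big(\dfrac{1-\delta}{1-m}\Big),&\delta>m.\end{cases}\tag{2.3}
$$
For Poisson times the steps are two-sided exponential and $\chi$ is exponential with rate $\sqrt2$. Then $I(u)=u\log(1/u)/\sqrt2$, which gives (1.1).

**Theorem 2.3.** *Under Standing Assumption 2.1, $|v^\lambda-v|\le C\lambda^{-1/2}$.*

*Suppose further that the crossing is regular, and let $G=|b_\gamma|\,\Phi(m_\gamma,\Delta_\gamma)1_{\{\gamma<\eta\}}$. Then $\sqrt\lambda\,(v^\lambda-v)\to\Pi$ as $\lambda\to\infty$, where*
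$$
\Pi=\inf_{\sigma\in\mathcal S}\sup_{\tau\in\mathcal T}\mathbb E[G1_{\{\tau=\sigma=\gamma\}}]=\sup_{\tau\in\mathcal T}\inf_{\sigma\in\mathcal S}\mathbb E[G1_{\{\tau=\sigma=\gamma\}}].\tag{2.4}
$$
*In particular, if $\tau^*\wedge\sigma^*=\tau^\circ\wedge\sigma^\circ$, then $\Pi=\mathbb E[G1_{\{\tau^*=\sigma^*=\gamma\}}]$.*

**Remark 2.4.** The theorem contains a result for one player with a capped payoff. Suppose that $m=0$, that $U$ is a supermartingale and that $\zeta=L_\eta\wedge U_\eta$. Then $J(\tau,\sigma)\ge\mathbb E(L\wedge U)_\tau$ for every $\sigma$. If $\sigma$ is the first event time with $Z\ge0$, then $J(\tau,\sigma)=\mathbb E(L\wedge U)_{\tau\wedge\sigma}$. Hence $v^\lambda=\sup_{\tau\in\mathcal R(\lambda)}\mathbb E(L\wedge U)_\tau$.

### 2.3. Some auxiliary results

We first record a symmetry. Exchanging the players replaces $(L,U,m,\zeta)$ by $(-U,-L,1-m,-\zeta)$ and leaves $Z$ unchanged. By Tanaka's formula, the solution of (2.1) becomes $-(Y+Z^+)$. Indeed, the finite variation part of $Z^+$ is carried by $\{Z\ge0\}$, where the two barriers coincide. Thus $\Delta$ becomes $1-\Delta$, and $\mathcal T$ and $\mathcal S$ are exchanged. Since $\Phi(1-m,1-\delta)=-\Phi(m,\delta)$, the claim $G$ becomes $-G$. Upper bounds on $\overline v^\lambda$ therefore give the matching lower bounds on $\underline v^\lambda$.

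Write $\varepsilon=\lambda^{-1/2}$, and let $\lceil t\rceil$ be the first event time at or after $t$, with $\lceil\infty\rceil=\infty$. Lorden's inequality gives
$$
\mathbb E\big[\lceil t\rceil-t\big]\le\varepsilon^2\,\mathbb E\xi^2,\qquad 0\le t<\infty.\tag{2.5}
$$
Let $\hat{\mathbb F}\supset\mathbb G$ be the enlargement of $\mathbb F$ in which all the $\xi_i$ are known at time zero. Then $W$ is an $\hat{\mathbb F}$-Brownian motion. So for $V\in\{U,Z\}$ and $\hat{\mathbb F}$-stopping times $\rho\le\rho'$, on $\{\rho<\infty\}$,
$$
\big|\mathbb E[V_{\rho'}-V_\rho\mid\hat{\mathcal F}_\rho]\big|+\mathbb E\big[(V_{\rho'}-V_\rho)^2\mid\hat{\mathcal F}_\rho\big]\le C\,\mathbb E[\rho'-\rho\mid\hat{\mathcal F}_\rho].\tag{2.6}
$$

**Lemma 2.5.** *Let $s\in\mathcal R(\lambda)$ or $s=0$. There is $\sigma_s\in\mathcal R(\lambda)$ with $\sigma_s\ge s$ such that, for every $\tau\in\mathcal R(\lambda)$,*
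$$
\mathbb E[R(\tau,\sigma_s)\mid\mathcal G_s]\le Y_s+Z_s^++C\varepsilon\qquad\text{on }\{s\le\tau,\ s<\eta\}.
$$

*Proof.* On $\{s\ge\eta\}$ take $\sigma_s=s$. Otherwise let $\rho=\inf\{t\ge s:Y_t=U_t\}\wedge\eta$ and $\sigma_s=\lceil\rho\rceil$. On $[s,\rho)$ we have $L\le Y<U$. Hence $Z_\rho^+\le Z_s^+$, and $Y$ is a supermartingale on $[s,\rho]$.

If $\tau<\rho$, the payoff is $L_\tau\le Y_\tau$. If $\tau\ge\rho$ and $\rho<\eta$, then $\tau\ge\lceil\rho\rceil$ and the payoff is at most $(U+Z^+)_{\lceil\rho\rceil}$. If $\tau\ge\rho=\eta$, it is $\zeta\le Y_\eta+Z_\eta^+$. In all cases
$$
R(\tau,\sigma_s)\le Y_{\tau\wedge\rho}+Z_s^++|U_{\lceil\rho\rceil}-U_\rho|+|Z_{\lceil\rho\rceil}-Z_\rho|.
$$
Given $\mathcal G_s\vee\mathcal F_\infty$, which determines $\rho$, the event times after $s$ form a fresh renewal process. The claim follows from (2.5), (2.6) and the Cauchy–Schwarz inequality. ∎

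Taking $s=0$ and using the symmetry proves the first assertion of Theorem 2.3. The next two lemmas deal with the possibility that $\mathcal T$ and $\mathcal S$ have several elements. In both, the crossing is assumed to be regular.

**Lemma 2.6.** *The two expressions in (2.4) are equal.*

**Lemma 2.7.** *Fix $\sigma\in\mathcal S$. For $k\ge1$ put*
$$
\Psi^k_t=-k(A_t+1-\Delta_t)1_{\{t<\sigma\}}+\big(G1_{\{\sigma=\gamma\}}-kA_\sigma\big)1_{\{t\ge\sigma\}},
$$
*and let $\Pi_k(\sigma)$ be the supremum of $\mathbb E\Psi^k_\tau$ over all $\mathbb F$-stopping times. Then*
$$
\lim_{k\to\infty}\Pi_k(\sigma)\le\sup_{\tau\in\mathcal T}\mathbb E[G1_{\{\tau=\sigma=\gamma\}}].
$$

*Proofs.* See the appendix. ∎

## 3. Auxiliary optimal stopping problem for a random walk

To motivate this section, subtract $U$ from all payoffs and magnify a neighbourhood of the crossing. At the event times, $Z$ then looks like the walk $S$. At position $x$ the three payoffs are $x$, $mx$ and $0$, and the unconstrained value at $x<0$ is $\delta x$.

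Measured against the martingale $\delta x$, the firm's loss on stopping is $mx^+-\delta x$, and the bondholder's is $\delta x-\min(x,mx)$. The first is V-shaped when $\delta<m$ and the second when $\delta>m$. So we consider the loss
$$
\ell(x)=px^++qx^-,\qquad p>0,\quad q\ge0,\quad p+q\le1 .
$$
Put $u=q/(p+q)$ and $c=Q(u)$. Let $\phi(x)$ be the expected loss when the walk $x+S_n$, $n\ge0$, is stopped on first entering $[-c,\infty)$. If $q=0$, then $c=\infty$ and $\phi=\ell$. Write $\mathcal Pf(x)=\mathbb Ef(x+S_1)$.

**Lemma 3.1.**

1. *On $(-\infty,0]$ we have $0\le\phi\le C$, and $\phi(x)\to(p+q)I(u)$ as $x\to-\infty$. Both statements are uniform in $(p,q)$.*
2. *We have $\phi\le\ell$, with equality on $[-c,\infty)$, and $\phi\le\mathcal P\phi$, with equality on $(-\infty,-c)$.*

*Proof.* If $q=0$, all claims are immediate, by Jensen's inequality. Suppose that $q>0$.

(1) For $x<-c$ we have $\phi(x)=\mathbb E\ell(\chi_{-c-x}-c)$, while $\phi\le qc$ on $[-c,0]$. Also $q\le u\le\mathbb E\chi^2/c^2$. So (2.2) gives, for $x\le0$,
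$$
\phi(x)\le\sup_y\mathbb E(\chi_y-c)^++qc\le C\min(1,1/c).
$$
By (2.2), $\chi_y\to\chi$ in the Wasserstein distance of order one. Since $\ell$ is $1$-Lipschitz, $\phi(x)\to\mathbb E\ell(\chi-c)$ uniformly over parameters with $c\le c_0$. For $c>c_0$, both $\phi(x)$ and its limit lie in $[0,C/c_0]$. Hence the convergence is uniform. Finally, $\ell(x)=(p+q)(x^+-ux)$ and $\mathbb E(\chi-c)^+=\int_0^uQ(s)\,ds-uc$, so the limit is $(p+q)I(u)$.

(2) The equalities follow from the definition and the Markov property. Put $\mathcal P_\pm f(x)=\mathbb Ef(x\pm H)$. Then
$$
g(x):=\mathcal P_+\ell(x)-\ell(x)=\int_0^\infty\ell'(x+y)\,\mathbb P(H>y)\,dy=\mathbb E[H]\,\big((p+q)\mathbb P(\chi>-x)-q\big).
$$
The function $g$ is nondecreasing and vanishes at $-c$. From $x<-c$, the walk enters $[-c,\infty)$ at a ladder epoch, after an integrable number of ladder steps. By Dynkin's formula, $\phi(x)-\ell(x)$ is the expected sum of $g$ over the ladder positions below $-c$. Hence $\phi\le\ell$.

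Next, $\mathcal P_+\phi-\phi$ equals $0$ on $(-\infty,-c)$ and $g$ on $[-c,\infty)$, so it equals $g^+$. For a symmetric continuous step law, the Wiener–Hopf factorisation [8, Chapter XII] is
$$
1-\mathcal P=(1-\mathcal P_-)(1-\mathcal P_+).\tag{3.1}
$$
It applies to $\phi$, which has linear growth. Thus $\mathcal P\phi-\phi=g^+-\mathcal P_-g^+\ge0$. ∎

**Proposition 3.2.** *For $(m,\delta)\in[0,1]^2$ there are a threshold $c(m,\delta)\in[0,\infty]$ and a function $w=w_{m,\delta}$, jointly Borel in all variables, such that:*

1. *$w(x)=mx^+$ for $x\ge-c(m,\delta)$;*
2. *$w(x)\ge x$ and $w(x)\ge\mathcal Pw(x)$ for $x<-c(m,\delta)$;*
3. *$|w(x)-\delta x|\le C+x^+$ for all $x$, and*
$$
\omega(y):=\sup_{m,\delta}\ \sup_{x\le-y}|w(x)-\delta x-\Phi(m,\delta)|\to0\qquad\text{as }y\to\infty .
$$

*Proof.* If $\delta=m$, take $w(x)=\delta x$ and $c(m,\delta)=0$.

If $\delta<m$, take $(p,q)=(m-\delta,\delta)$, $w(x)=\delta x+\phi(x)$ and $c(m,\delta)=Q(\delta/m)$. Here $\delta x+\ell(x)=mx^+$, and $w(x)\ge\delta x\ge x$ for $x\le0$.

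If $\delta>m$, take $(p,q)=(\delta-m,1-\delta)$, $w(x)=\delta x-\phi(x)$ and $c(m,\delta)=0$. Here $\delta x-\ell(x)=\min(x,mx)$.

In the last two cases the three properties follow from Lemma 3.1 and (2.3). ∎

## 4. Pricing the liquidity constraint

We now prove the second assertion of Theorem 2.3. By symmetry and Lemma 2.6, it suffices to show that for each $\sigma\in\mathcal S$,
$$
\limsup_{\varepsilon\to0}\frac{\overline v^\lambda-v}{\varepsilon}\le\sup_{\tau\in\mathcal T}\mathbb E[G1_{\{\tau=\sigma=\gamma\}}].\tag{4.1}
$$
Fix integers $k,n\ge1$ and a time $h<\eta$. Let $\varepsilon$ be so small that $k\varepsilon<\min(1,|Z_0|)$. The constants $C$ below do not depend on $k$, $n$, $h$ or the bondholder's strategy.

**Step 1: a strategy for the firm.** Let $\gamma_\varepsilon=\inf\{t:Z_t\ge-k\varepsilon\}$ and $B=\{\gamma_\varepsilon<\sigma\wedge h\}$. Define an $\mathbb F$-stopping time by $\theta=\gamma_\varepsilon$ on $B$ and $\theta=\sigma$ off $B$. As $\varepsilon\downarrow0$, we have $\theta\to\sigma$, and $B$ decreases to $\Gamma=\{\sigma=\gamma\le h\}$. Put $D=(Z_{\lceil\theta\rceil}-Z_\theta)/\varepsilon$. By independence, (2.5) and (2.6), $\mathbb ED^2\le C$.

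On $B$ we freeze the parameters at time $\theta$:
$$
\delta=\Delta_\theta,\qquad w=w_{m_\theta,\delta},\qquad c=c(m_\theta,\delta),\qquad\beta=b_\theta,\qquad a=|\beta|.
$$
If $b_\theta=0$, take $\beta$ to be a fixed unit vector instead. Then $0<a\le C$, and $\beta\to b_\gamma\neq0$ on $\Gamma$. Let $s_0=\lceil\theta\rceil<s_1<\cdots$ be the successive event times, and put
$$
x_j=\frac{Z_{s_0}+\beta\cdot(W_{s_j}-W_{s_0})}{\varepsilon a},\qquad\kappa=\min\{j\ge0:x_j\ge-c\}.
$$
Then $ax_0=D-k$. Each increment $x_{j+1}-x_j$ is independent of $\mathcal G_{s_j}$ and has the law of $S_1$.

The firm uses the following element of $\mathcal R(\lambda)$, where $\sigma_{s_n}$ is given by Lemma 2.5:
$$
\hat\sigma=\begin{cases}\lceil\sigma\rceil&\text{off }B,\\ s_\kappa&\text{on }B\cap\{\kappa\le n\},\\ \sigma_{s_n}&\text{on }B\cap\{\kappa>n\}.\end{cases}
$$
Fix any $\tau\in\mathcal R(\lambda)$ and write $R=R(\tau,\hat\sigma)$.

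**Step 2: the payoff outside the boundary layer.** On $\{\tau<\theta\}$,
$$
R=L_\tau=Y_\tau-(1-\Delta_\tau)|Z_\tau|.
$$
Here $|Z_\tau|\ge k\varepsilon$, unless $\tau\ge\gamma_\varepsilon$. Put $\theta'=\gamma_\varepsilon\wedge\sigma\le\theta$. Then
$$
R\le Y_\tau-k\varepsilon(1-\Delta_\tau)1_{\{\tau<\theta'\}}\qquad\text{on }\{\tau<\theta\}.\tag{4.2}
$$

On $\{\tau\ge\theta\}\setminus B$ we have $\theta=\sigma$ and
$$
R\le Y_\theta+(U_{\lceil\theta\rceil}-U_\theta)+Z^+_{\lceil\theta\rceil}.
$$
Off $B$, either $Z_\sigma\le-k\varepsilon$ or $\sigma>h$. Also $Z_\sigma\le0$, and $D=0$ if $\sigma=\eta$. Hence
$$
Z^+_{\lceil\theta\rceil}\le\varepsilon(D-k)^++\varepsilon|D|1_{\{h<\sigma<\eta\}}.
$$
With $\pi_h=\mathbb P(h<\sigma<\eta)^{1/2}$, (2.5) and (2.6) give
$$
\mathbb E\big[(R-Y_\theta)1_{\{\tau\ge\theta\}\setminus B}\big]\le C\varepsilon\,(\varepsilon+1/k+\pi_h).\tag{4.3}
$$

**Step 3: the payoff in the boundary layer.** Let $B'=B\cap\{\tau\ge\theta\}\in\mathcal G_\theta$. On $B'$ write $\tau=s_\iota$ with $0\le\iota\le\infty$, and let $N=\iota\wedge\kappa\wedge n$. Define
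$$
E_1=\max_{j\le n}|Z_{s_j}/\varepsilon-ax_j|,\qquad E_2=a\max_{j\le n}|x_j|,
$$
$$
E_3=\max_{j\le n}|m_{s_j}-m_\theta|+|\Delta_{s_n}-\delta|1_{\{Z_{s_n}<0,\ s_n<\eta\}}+1_{\{s_n\ge\eta\}},
$$
and $\mathcal E=E_1+E_2E_3+1_{\{\kappa>n\}}$. None of these depends on $\tau$. We claim that
$$
\mathbb E[R1_{B'}]\le\mathbb E\big[\big(U_{s_N}+\varepsilon a\,w(x_N)+C\varepsilon\mathcal E\big)1_{B'}\big].\tag{4.4}
$$
There are four cases, in which we use Proposition 3.2.

- If $s_N\ge\eta$, then $R=\zeta\le U_{s_N}+Z^+_{s_N}\le U_{s_N}+\varepsilon(E_1+E_2)$. Moreover $aw(x_N)\ge-E_2$ and $E_3\ge1$.
- If $s_N<\eta$ and $N=\kappa$, the firm stops at $s_N$. Then $R\le U_{s_N}+m_{s_N}Z^+_{s_N}$ and $w(x_N)=m_\theta x_N^+$.
- If $s_N<\eta$ and $N=\iota<\kappa\wedge n$, the bondholder stops alone. Then $R=U_{s_N}+Z_{s_N}$ and $w(x_N)\ge x_N$.
- If $s_N<\eta$ and $N=n<\kappa$, Lemma 2.5 applies on this $\mathcal G_{s_n}$-measurable event. Since $x_n<0$, it gives
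$$
\mathbb E[R\mid\mathcal G_{s_n}]\le Y_{s_n}+Z^+_{s_n}+C\varepsilon\le U_{s_n}+\varepsilon\,(a\delta x_n+2E_1+E_2E_3+C).
$$
Moreover $\delta x_n\le w(x_n)+C$.

This proves (4.4).

By Proposition 3.2(2), $aw(x_{j\wedge\kappa})$ is a $(\mathcal G_{s_j})$-supermartingale on $B$. So we may replace $x_N$ by $x_0$ in (4.4). We have $\varepsilon a\delta x_0=\delta Z_{s_0}$ and $U_\theta+\delta Z_\theta=Y_\theta$. Therefore (2.5) and (2.6) yield
$$
\mathbb E\big[(U_{s_N}+\varepsilon a\delta x_0-Y_\theta)1_{B'}\big]\le Cn\varepsilon^2 .
$$
Now consider $a|w(x_0)-\delta x_0-\Phi(m_\theta,\delta)|$. If $D\le k/2$, then $x_0\le-k/C$, so this quantity is at most $C\omega(k/C)$. Otherwise it is at most $C+D$, and $\mathbb E[(C+D)1_{\{D>k/2\}}]\le C/k$. We conclude that
$$
\mathbb E[(R-Y_\theta)1_{B'}]\le\varepsilon\,\mathbb E[a\Phi(m_\theta,\Delta_\theta)1_{B'}]+C\varepsilon\big(n\varepsilon+\omega(k/C)+1/k+\mathbb E[\mathcal E1_B]\big).\tag{4.5}
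$$

**Step 4: the error terms.** Let $\varepsilon\to0$ with $k,n,h$ fixed. We have $\mathbb P(B\setminus\Gamma)\to0$. On $\Gamma$, both $\theta$ and $s_n$ tend to $\gamma<\eta$ in probability. By regularity of the crossing, the bounded variables $E_31_B$ and $\sup_{s_0\le t\le s_n}|b_t-\beta|1_B$ tend to zero in probability.

Since $E_2\le k+|D|+C\max_{j\le n}|x_j-x_0|$ is bounded in $L^2$, we get $\mathbb E[E_2E_31_B]\to0$. By Doob's inequality,
$$
\mathbb E[E_11_B]\le Cn\varepsilon+C\,\mathbb E\Big[1_B\,\varepsilon^{-2}\int_{s_0}^{s_n}|b_t-\beta|^2dt\Big]^{1/2}.
$$
This tends to zero, because $\varepsilon^{-2}(s_n-s_0)$ has a fixed integrable law given $B$.

Given $\mathcal G_{s_0}$, the probability of $\{\kappa>n\}$ is at most $\mathbb P(\max_{j\le n}S_j<y)$, evaluated at $y=|x_0|$. The variables $|x_0|=|D-k|/a$ are tight on $\Gamma$ as $\varepsilon\to0$, and $\sup_jS_j=\infty$. Hence
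$$
\lim_{n\to\infty}\limsup_{\varepsilon\to0}\mathbb E[\mathcal E1_B]=0.\tag{4.6}
$$
Finally, $a\Phi(m_\theta,\Delta_\theta)1_B\to G1_\Gamma$ boundedly, so
$$
\limsup_{\varepsilon\to0}\mathbb E\big|a\Phi(m_\theta,\Delta_\theta)1_B-G1_{\{\sigma=\gamma\}}\big|\le C\pi_h .\tag{4.7}
$$

**Step 5: conclusion.** On $B$ we have $\theta=\theta'$, so $1_{B'}=1_B1_{\{\tau\ge\theta'\}}$. Adding (4.2), (4.3) and (4.5) gives
$$
J(\tau,\hat\sigma)\le\mathbb EY_{\tau\wedge\theta}+\varepsilon\,\mathbb E\big[G1_{\{\sigma=\gamma\}}1_{\{\tau\ge\theta'\}}-k(1-\Delta_\tau)1_{\{\tau<\theta'\}}\big]+\varepsilon\,r_\varepsilon .
$$
Here $r_\varepsilon$ does not depend on $\tau$. By (4.6) and (4.7),
$$
\limsup_{n\to\infty}\limsup_{\varepsilon\to0}r_\varepsilon\le C\big(\omega(k/C)+1/k+\pi_h\big).
$$

Let $\tau'=\tau$ on $\{\tau<\theta'\}$ and $\tau'=\sigma$ otherwise. Since $A'_\sigma=0$ and $k\varepsilon\le1$,
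$$
\mathbb EY_{\tau\wedge\theta}=v-\mathbb EA_{\tau\wedge\theta}\le v-k\varepsilon\,\mathbb EA_{\tau'}+k\varepsilon\,\mathbb E[A_\sigma-A_{\theta'}].
$$
Given the $\xi_i$, the time $\tau'$ is an $\mathbb F$-stopping time, so $\mathbb E\Psi^k_{\tau'}\le\Pi_k(\sigma)$. Taking the supremum over $\tau$,
$$
\frac{\overline v^\lambda-v}{\varepsilon}\le\Pi_k(\sigma)+k\,\mathbb E[A_\sigma-A_{\theta'}]+r_\varepsilon .
$$
Because $Z<0$ on $[0,\sigma)$, we have $\theta'\uparrow\sigma$ as $\varepsilon\downarrow0$, and the middle term tends to zero. Now let $\varepsilon\to0$, $n\to\infty$, $h\uparrow\eta$ and $k\to\infty$, in this order. Lemma 2.7 gives (4.1), and Theorem 2.3 is proved. ∎

## 5. Diffusion models and the callable convertible bond

### 5.1. Regularity of the crossing

The next result requires no knowledge of the free boundaries, which may meet the crossing surface.

**Proposition 5.1.** *Suppose that $\eta<\infty$, and that $X$ is a uniformly elliptic diffusion in $\mathbb R^d$ driven by $W$, with coefficients in $C_b^\infty$. Let $L_t=l(t,X_t)$, $U_t=u(t,X_t)$ and $\zeta=f(X_\eta)$. Here $l,u\in C_b^\infty$, $L_0<U_0$, and $f$ is continuous and lies between $l(\eta,\cdot)$ and $u(\eta,\cdot)$.*

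*Suppose further that $z=l-u$ satisfies $\nabla_xz\ne0$ on $\{z=0\}$. Then the crossing is regular.*

*Proof.* The conditions on $b$ follow from Itô's formula and ellipticity. By the Markov property and the stability of game values under perturbation of the payoffs, $U_t-Y_t=\psi(t,X_t)$ for a continuous function $\psi$ with $0\le\psi\le z^-$. We must show that $\psi/|z|$ has a limit from within $\{z<0\}$ at each zero $(t_0,x_0)$ of $z$ with $0<t_0<\eta$.

For a nonnegative continuous semimartingale $V$, Tanaka's formula shows that $\int1_{\{V=0\}}dV$ is nondecreasing. Apply this to $U-Y$ and to $Y-L\wedge U$. On $\{Z<0\}$ their zero sets are disjoint, so $dA\le C\,dt$ and $dA'\le C\,dt$ there. Thus, from any starting point, $\psi(t,X_t)$ has bounded drift while $Z<0$.

Let $\mathcal D$ be the part of $\{z<0\}$ in the open ball of radius $\varrho$ about $(t_0,x_0)$. Let $\rho$ be the exit time of $(t,X_t)$ from $\mathcal D$, and put $\bar\psi(t,x)=\mathbb E^{t,x}\psi(\rho,X_\rho)$. On $\mathcal D$ we have $|z|\le C_1\varrho$. For small $\varrho$, the space-time generator of $X$ applied to the nonnegative function $|z|(2C_1\varrho-|z|)$ is at most $-1/C$ on $\mathcal D$. Hence
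$$
|\psi-\bar\psi|(t,x)\le C\,\mathbb E^{t,x}[\rho-t]\le C\varrho\,|z(t,x)|,
$$
with $C$ independent of $\varrho$.

The function $\bar\psi$ solves the backward Kolmogorov equation in $\mathcal D$. By the last bound it vanishes continuously on $\{z=0\}$. Take $z$ as one of the space coordinates. The boundary Schauder estimates show that $\nabla_x\bar\psi$ is continuous up to $\{z=0\}$ near $(t_0,x_0)$, so $\bar\psi/|z|$ has a limit there. The oscillation of $\psi/|z|$ at $(t_0,x_0)$ is therefore at most $2C\varrho$. Let $\varrho\to0$. ∎

### 5.2. The bond

As in [10], let $dX_t=\mu X_t\,dt+\nu X_t\,dW_t$ with $\nu>0$. Let $r>0$ be the interest rate, $rP>0$ the coupon rate, and $m\in[0,1]$ a constant. Then
$$
L_t=P+e^{-rt}(X_t-P),\qquad U_t=P+e^{-rt}(K-P).
$$
We take $X_0=x<K$. For the perpetual bond, $\zeta=P$. For a finite maturity, $\zeta=P+e^{-r\eta}(\max(X_\eta,F)-P)$, with face value $0\le F\le K$.

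These coefficients are unbounded, so we truncate. Let $\varphi$ be smooth, nondecreasing and eventually constant, with $\varphi(y)\le y$ and with equality for $y\le2K$. Replacing $X$ by $\varphi(X)$ in the payoffs gives a game which satisfies Standing Assumption 2.1 and has the same unconstrained value.

**Lemma 5.2.** *Suppose that $\eta<\infty$, or $\mu\le r$, or $\xi$ has a finite exponential moment. Then the truncation changes $v^\lambda$ by $O(1/\lambda)$.*

*Proof.* See the appendix. ∎

Let $\alpha$ be the positive root of $\frac12\nu^2\alpha(\alpha-1)+\mu\alpha=r$.

**Theorem 5.3.** *Let the event times be as in Standing Assumption 2.1, and let $x<K$.*

*(Perpetual case.) Suppose that $\mu\le r$ or that $\xi$ has a finite exponential moment. Let $\Delta$ be $\alpha(K-P)/K$, truncated to $[0,1]$. Then*
$$
v^\lambda=v+\frac{\nu K}{\sqrt\lambda}\Big(\frac xK\Big)^{\alpha}\Phi(m,\Delta)+o(\lambda^{-1/2}).
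$$

*(Finite maturity case.) For all parameter values, $\sqrt\lambda(v^\lambda-v)$ converges to the quantity $\Pi$ in (2.4). If $(r-\mu)K\le rP<rK$, and $v(t,\cdot)$ is the unconstrained price at time $t$, then*
$$
\Pi=\nu K\,\mathbb E\big[e^{-r\gamma}\,\Phi\big(m,\partial_xv(\gamma,K-)\big)1_{\{\gamma<\eta\}}\big].
$$

*Proof.* By Lemma 5.2 we may work with the truncated game. On $\{\gamma<\eta\}$ we have $|b_\gamma|=\nu Ke^{-r\gamma}$.

In the perpetual case, $Y_t=P+e^{-rt}(v(X_t\wedge K)-P)$, where $v(\cdot)$ is given in [10, Section 7.2]. Thus $\Delta_t=(K-v(X_t))/(K-X_t)$, and the crossing is regular with $\Delta_\gamma=v'(K-)=\Delta$. If $\Delta\in\{0,1\}$, then $G=0$. Otherwise $v(y)=P+(K-P)(y/K)^\alpha$ lies strictly between $y$ and $K$ for $y<K$, so $\mathcal T=\mathcal S=\{\gamma\}$. It remains to use $\mathbb Ee^{-r\gamma}=(x/K)^\alpha$.

For a finite maturity, Proposition 5.1 applies to $\log X$, and $\Delta_\gamma=\partial_xv(\gamma,K-)$. Under the stated inequalities, $L$ has strictly positive drift and $U$ has strictly negative drift before $\gamma$. The martingale $\mathbb E[Y_\gamma\mid\mathcal F_t]$ then lies strictly between them on $[0,\gamma)$, and by uniqueness it equals $Y$ there. Again $\mathcal T=\mathcal S=\{\gamma\}$. ∎

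## 6. Sensitivity of the premium to key parameters

### 6.1. Dependence on the priority

**Proposition 6.1.** *For $0<\delta<1$, the function $m\mapsto\Phi(m,\delta)$ is strictly increasing and has the sign of $m-\delta$.*

*If the crossing is regular, the priority $m_t=\Delta_{t\wedge\gamma}$ gives $v^\lambda-v=o(\lambda^{-1/2})$ for every renewal process in Standing Assumption 2.1.*

*Proof.* By strict concavity, $I(u)/u$ is strictly decreasing on $(0,1]$, and it vanishes at $1$. The first claim follows from (2.3). For the second, $\Delta$ depends on neither $m$ nor the renewal process, and $\Delta_{t\wedge\gamma}$ is continuous on $[0,\eta)$. This choice gives $G=0$. ∎

Consider the perpetual bond of Theorem 5.3 with $0<\Delta<1$. For large $\lambda$ the constraint raises the price if $m>\Delta$ and lowers it if $m<\Delta$. The equation $m=\Delta$ is equivalent to $K=P\alpha/(\alpha-m)$. This is the limiting critical surrender price found in [10, Section 7.2]. It is therefore the point at which the liquidity premium changes sign, and it is the same for every renewal process covered by the theorem.

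### 6.2. Dependence on the renewal process

The law of $\chi$ is seldom explicit, but the average of $\Phi$ over the delta is.

**Proposition 6.2.** *For every $m\in[0,1]$,*
$$
\int_0^1\Phi(m,\delta)\,d\delta=(2m-1)\,\frac{\mathbb E\xi^{3/2}}{3\sqrt{2\pi}} .
$$

*Proof.* By (2.3), the left side is $(m^2-(1-m)^2)\int_0^1I(u)\,du$. If $\chi'$ is an independent copy of $\chi$, then
$$
\int_0^1I(u)\,du=\int_0^1\big(\tfrac12-s\big)Q(s)\,ds=\tfrac14\,\mathbb E|\chi-\chi'| .
$$
By (3.1), the characteristic function of $\chi-\chi'$ is
$$
\frac{|1-\mathbb Ee^{itH}|^2}{t^2(\mathbb EH)^2}=\frac{1-\mathbb Ee^{-t^2\xi/2}}{t^2(\mathbb EH)^2}=\frac1{2(\mathbb EH)^2}\int_0^\infty e^{-t^2y/2}\,\mathbb P(\xi>y)\,dy .
$$
Letting $t\to0$ gives $2(\mathbb EH)^2=1$. So $\chi-\chi'$ is a mixture of centred normal laws, whose variance has density $\mathbb P(\xi>y)$. Hence $\mathbb E|\chi-\chi'|=\frac23\sqrt{2/\pi}\,\mathbb E\xi^{3/2}$. ∎

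Equal priority is thus fair on average over the delta. For $m\neq\frac12$, Jensen's inequality shows that equally spaced dates uniquely minimise the size of this average. Poisson dates multiply it by $3\sqrt\pi/4\approx1.33$. We do not know whether equally spaced dates minimise $|\Phi(m,\delta)|$ for each $\delta$ separately.

## Appendix A. Proofs

*Proof of Lemma 2.6.* We use the following result [15, Theorem 3.6, Remark 1.9 and Section 5], after a deterministic time change if $\eta=\infty$. Let $L'\le U'$ be bounded progressive processes with equal terminal values. Suppose that $L'$ and $-U'$ are right upper semicontinuous, and that a difference of nonnegative supermartingales lies between $L'$ and $U'$. Then the game with payoff $L'_\tau1_{\{\tau\le\sigma\}}+U'_\sigma1_{\{\sigma<\tau\}}$ has a value.

Let $\rho=\tau^\circ\wedge\sigma^\circ$ and $G'=G1_{\{\rho=\gamma\}}$, and choose a constant $C_0\ge|G|$. Set $L'_t=U'_t=G'$ for $t\ge\rho$, and
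$$
L'_t=-C_01_{\{Y_t>L_t\}},\qquad U'_t=C_01_{\{Y_t<U_t\}},\qquad t<\rho .
$$
The semicontinuity holds because the contact sets are closed. The process $G'1_{\{t\ge\rho\}}$ lies between $L'$ and $U'$, and it is a difference of bounded, nonnegative, nonincreasing adapted processes. So this game has a value.

Given any $\tau$, keep it on $\{\tau<\rho,\ Y_\tau=L_\tau\}$ and replace it by $\tau^\circ$ elsewhere. The result lies in $\mathcal T$. It does at least as well against every $\sigma$, since the payoff changes only where it was $-C_0$. In the same way the INF player may be restricted to $\mathcal S$. On $\mathcal T\times\mathcal S$ the payoff is $G1_{\{\tau=\sigma=\gamma\}}$. ∎

*Proof of Lemma 2.7.* Let $\hat\Psi^k\ge\Psi^k$ be the pathwise upper semicontinuous envelope on $[0,\infty]$. It can differ from $\Psi^k$ only at $t=\sigma$, and only if $G1_{\{\sigma=\gamma\}}<0$. In that case $\Delta_\gamma<1$, because $\Phi(\cdot,1)=0$, so the two agree for all large $k$. Therefore $\hat\Psi^k$ decreases to
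$$
\Psi^\infty_t=\begin{cases}0,&t<\sigma,\ A_t=0,\ \Delta_t=1,\\ G1_{\{\sigma=\gamma\}},&t\ge\sigma,\ A_\sigma=0,\\-\infty,&\text{otherwise.}\end{cases}
$$

By Baxter and Chacon [1], the randomised stopping times with values in $[0,\infty]$ form a compact set. The topology is the weakest one for which $\tau\mapsto\mathbb Ef_\tau$ is continuous for every bounded measurable process $f$ with continuous paths on $[0,\infty]$. Each $\hat\Psi^k$ is bounded above and is a decreasing limit of such processes. Hence $\tau\mapsto\mathbb E\hat\Psi^k_\tau$ is upper semicontinuous.

On a compact set, the maxima of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. Since randomised stopping times are mixtures of ordinary ones,
$$
\lim_k\Pi_k(\sigma)\le\sup_\tau\mathbb E\Psi^\infty_\tau,
$$
where the supremum is over $\mathbb F$-stopping times.

Suppose that $\mathbb E\Psi^\infty_\tau>-\infty$. Then $\tau\wedge\sigma\le\tau^\circ$, and $Y_\tau=L_\tau$ on $\{\tau<\sigma\}$. Let $\tau'=\tau$ on $\{\tau<\sigma\}$ and $\tau'=\tau^\circ$ otherwise. Then $\tau'\in\mathcal T$ and $\Psi^\infty_\tau=G1_{\{\tau'=\sigma=\gamma\}}$. ∎

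*Proof of Lemma 5.2.* Let $\gamma^\lambda$ be the first event time at which $X\ge K$. At that time $U\le M\le L$, with or without truncation. Hence
$$
R(\tau,\sigma\wedge\gamma^\lambda)\le R(\tau\wedge\gamma^\lambda,\sigma\wedge\gamma^\lambda)\le R(\tau\wedge\gamma^\lambda,\sigma).
$$
So the upper and lower values are unchanged if both players must stop by $\gamma^\lambda$. With $\rho=\gamma^\lambda\wedge\eta$, truncation then alters the payoff by at most $e^{-r\rho}(X_\rho-2K)^+1_{\{\rho<\infty\}}$.

For all $t\ge0$,
$$
e^{-rt}\,\mathbb E(X_t/x-2)^+\le Ct^2e^{(\mu-r)^+t}.
$$
For $t\le1$ this follows from $(y-2)^+\le(y-1)^4$, and for $t>1$ from $\mathbb EX_t=xe^{\mu t}$. At the last event time before $\rho$, or at $T_0=0$ if there is none, we have $X<K$. The expected change is therefore at most
$$
C\sum_{j\ge0}\mathbb Ee^{-rT_j}\cdot\mathbb E\big[T_1^2e^{(\mu-r)^+(T_1\wedge\eta)}\big]=O(\lambda)\cdot O(\lambda^{-2}).\qquad∎
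$$
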